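# A Polynomial Time Sparse Mean Estimator Under Mean-Shift and Adversarial Contamination with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of $\mathcal N(\mu,\Sigma)$, with $\Sigma$ unknown, when an $\alpha$ fraction of the samples have arbitrary means and an adversary then overwrites an $\eta$ fraction of the data. For $\eta=0$ and small $\alpha$, Diakonikolas et al. (2026a) reach error $\epsilon\sqrt{\|\Sigma\|_{\rm op}}$ with $2^{O(\log d/\epsilon)^8}$ samples and time. We reach this error for a $k$-sparse mean from $\mathrm{poly}(k,\log d)\,2^{O(1/\epsilon^2)}$ samples, for every fixed $\alpha<1/2$ and for $\eta$ up to $2^{-O(1/\epsilon^2)}$. The tolerated $\eta$ does not depend on the dimension and is optimal up to the constant in the exponent. For small $\alpha$ the runtime is polynomial in the input size. For larger $\alpha$ it has an extra factor depending only on $\alpha$ and $\epsilon$. The special case $k=d$, $\eta=0$ answers both open problems of that work.

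**Keywords:** sparse mean estimation, robustness, mean-shift contamination

## 1. Introduction

Robust statistics asks for estimators that remain accurate when part of the data is corrupted (Huber, 1964). Efficient high-dimensional estimators are known for dense means (Diakonikolas et al., 2016; Lai et al., 2016) and for sparse means (Balakrishnan et al., 2017; Diakonikolas et al., 2022). An $\alpha$ fraction of arbitrary outliers, however, forces error $\Omega(\alpha)$ at every sample size.

This floor disappears when the outliers are translates of the clean distribution, a model that arises in large-scale testing (Efron, 2004; Cai and Jin, 2010). Kotekal and Gao (2025) determined the univariate Gaussian rates. Kalavasis et al. (2026) and Diakonikolas et al. (2026b) treat other known noise distributions.

For Gaussians in $\mathbb R^d$, Diakonikolas et al. (2025) gave an efficient algorithm when $\Sigma=I$. The closest work to ours is Diakonikolas et al. (2026a), which handles unknown $\Sigma$ and small $\alpha$ with $2^{O(\log d/\epsilon)^8}$ samples and time. It asks whether $\mathrm{poly}(d,2^{1/\epsilon^2})$ is achievable, and whether $\alpha$ can approach $1/2$.

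Both algorithms have two further limitations. They need more than $d$ samples even for a sparse mean. They also assume that every outlier is an exact translate, and the robustness that follows automatically from such a guarantee vanishes as $d$ grows. We address all four issues in the following model.

**Definition 1 (Mean-Shift and Adversarial Contamination)** *An $\alpha$-mean-shift distribution with parameters $(\mu,\Sigma)$ is the law of $X=Z+G$, where $G\sim\mathcal N(0,\Sigma)$, $Z$ is independent of $G$, and $\Pr[Z=\mu]\ge1-\alpha$. An $(\alpha,\eta)$-contaminated sample is obtained by drawing $n$ independent points $X_i=Z_i+G_i$ from such a distribution, after which an adversary inspects them and replaces at most $\eta n$ of them arbitrarily.*

Let $\|y\|_{2,k}$ be the Euclidean norm of the $k$ entries of $y$ of largest magnitude. Equivalently, it is the maximum of $\langle v,y\rangle$ over $k$-sparse unit vectors $v$.

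**Theorem 2 (Main Algorithmic Result)** *There is an absolute constant $\alpha_0>0$ such that, for every $\alpha\in(0,1/2)$, there are a constant $C=C(\alpha)$ and an algorithm with the following guarantee. Its input is $\epsilon\in(0,1/2)$, $k\in[d]$, and an $(\alpha,\eta)$-contaminated sample in $\mathbb R^d$ with unknown $\mu$ and unknown $\Sigma\neq0$, where*
$$n\ge(k\log 3d)^C\,2^{C/\epsilon^2},\qquad \eta\le2^{-C/\epsilon^2}.$$
*With probability at least $2/3$, its output satisfies*
$$\|\widehat\mu-\mu\|_{2,k}\le\epsilon\sqrt{\|\Sigma\|_{\rm op}}.$$
*The runtime is $\mathrm{poly}(n,d)$ if $\alpha\le\alpha_0$, and $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n,d)$ for every $\alpha<1/2$.*

For $k=d$ the error is Euclidean. In the setting of Diakonikolas et al. (2026a), the theorem therefore lowers both samples and time to $\mathrm{poly}(d)\,2^{O(1/\epsilon^2)}$.

If $\mu$ is $k$-sparse, keeping the $k$ largest entries of $\widehat\mu$ gives Euclidean error at most $3e$, where $e=\|\widehat\mu-\mu\|_{2,k}$. Indeed, let $I$ be the kept set and let $I^*\supseteq\mathrm{supp}(\mu)$ have size $k$. The error on $I$ is at most $e$, and $\|\mu_{I^*\setminus I}\|\le e+\|\widehat\mu_{I\setminus I^*}\|\le2e$.

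To our knowledge, both the sparse guarantee and the dimension-independent tolerance are new for efficient algorithms, even when $\Sigma=I$. Both exponentials in the theorem are necessary.

**Proposition 3 (Lower Bound)** *Fix $\alpha\in(0,1/2)$, $d=1$ and $\Sigma=1$. There is $c>0$ such that, for all small $\epsilon$, no estimator guarantees error $\epsilon$ with probability $2/3$ if $\eta\ge2^{-c/\epsilon^2}$ or if $n\le2^{c/\epsilon^2}$.*

The sample bound is due to Kotekal and Gao (2025). The same Fourier construction gives the bound on $\eta$; see Appendix E. Hence, once $n\ge(k\log3d)^{2C}$ and $\min(n,1/\eta)$ exceeds a constant, our algorithm attains the minimax error $\Theta\big(\sqrt{\|\Sigma\|_{\rm op}/\log\min(n,1/\eta)}\big)$.

### 1.1. Technical Overview

**Prior Techniques.** We follow the plan of Diakonikolas et al. (2025): estimate $\mu$ outside a small subspace, then solve the problem inside it. From Diakonikolas et al. (2026a) we take the use of flattened moment tensors to find the subspace, and the use of the Hermite kernel to show that Gaussian-like moments locate a heavy atom. Both works use Gaussian weights, which preserve the model exactly. These weights concentrate on a rare part of the sample, so a few adversarial points can dominate them.

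**A Filter That Nearly Ignores the Noise.** Filtering gives dimension-free control of Hermite moments (see Kane, 2021). But a filter can also distort the Gaussian noise on the outliers, and error below $\alpha$ depends on that noise being intact. Our main new step avoids this distortion.

We scale the degree-$j$ Hermite features by $L^{-j}$ and use a weight $w=1/(1+F)$, where $F$ is a quadratic form in these features. The derivative of a feature is $1/L$ times a sum of features of lower degree. So the inequality that bounds the weighted moments also bounds the gradient of the weight. By the Poincaré inequality, $w(Z+G)$ is then within $O(1/L)$, on average, of a function of $Z$ alone. The weighted data thus still resemble a mean-shift distribution.

This argument is compatible with an entrywise $\ell_1$ constraint on the quadratic form. That constraint gives the sparse sample bound.

**One Round of Dimension Reduction.** The weighted moments are bounded independently of $d$ and $k$. A single spectral step therefore leaves only $\mathrm{poly}(1/\epsilon)$ unresolved directions. We can also afford moments of degree twelve, which locate any atom of mass $1/2$.

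**Extrapolating Gaussian Weights.** Exhaustive search in the remaining directions takes time $2^{\mathrm{poly}(1/\epsilon)}$. To reach $2^{O(1/\epsilon^2)}$, we need Gaussian weights too narrow to be estimated directly. Weighted moments are analytic in the width. We estimate them on a complex circle of large widths and extrapolate by a truncated series, a standard device for analytic functions (see Demanet and Townsend, 2019).

### 1.2. Open Problems

Our polynomial exponents are large, and we have not optimized them. We also do not know whether the factor $2^{\mathrm{poly}(1/\epsilon)}$ in Theorem 2 can be lowered to $2^{O(1/\epsilon^2)}$ for $\alpha_0<\alpha<1/2$.

## 2. Preliminaries

Fix $\alpha$ and put $\beta=1/2-\alpha$. Implicit constants, and the meaning of "large", may depend on $\alpha$. We count real arithmetic operations and allow elementary functions and spectral decompositions. **Until the last proof of Section 7, we assume $\Sigma\preceq I$.**

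For matrices and tensors, $\|\cdot\|_1,\|\cdot\|_\infty,\|\cdot\|_F,\|\cdot\|_{2,s}$ are entrywise norms. The projection onto a subspace $V$ is $\Pi_V$. Separating the $s$ largest entries of $y$ gives
$$y=y'+y'',\qquad\|y'\|_F\le\|y\|_{2,s},\qquad\|y''\|_\infty\le\|y\|_{2,s}/\sqrt s.\tag{1}$$
If $y$ is a symmetric matrix, both parts can be symmetrized.

Like Balakrishnan et al. (2017), we use the relaxation of d'Aspremont et al. (2007):
$$\mathcal B_s=\{B\succeq0:\operatorname{tr}B\le1,\ \|B\|_1\le s\},\qquad\lambda_s(M)=\max_{B\in\mathcal B_s}\langle B,M\rangle .$$
A maximizer up to additive error $1$ can be found by semidefinite programming. The function $\lambda_s$ is monotone in the semidefinite order, and $\lambda_s(M)\ge a^\top Ma$ for $s$-sparse unit $a$. Also,
$$\lambda_s(M+M')\le\|M\|_{\rm op}+s\|M'\|_\infty.\tag{2}$$

**Definition 4 (Hermite Tensors)** *For $c\in\mathbb R^d$ and symmetric $S$, define symmetric tensors $H_j(x;c,S)$ by*
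$$\sum_{j\ge0}\frac{\langle H_j(x;c,S),t^{\otimes j}\rangle}{j!}=\exp\Big(\langle t,x-c\rangle-\tfrac12t^\top St\Big).$$
*In one dimension, write $\mathrm{He}_j(y;\rho)=H_j(y;0,\rho)$.*

The generating function gives, for $g\sim\mathcal N(0,\sigma^2)$,
$$\langle H_j(x;c,S),v^{\otimes j}\rangle=\mathrm{He}_j(\langle v,x-c\rangle;v^\top Sv),\qquad\mathbb E\,\mathrm{He}_j(y+g;\rho)=\mathrm{He}_j(y;\rho-\sigma^2).\tag{3}$$

The remaining statements of this section are proved in Appendix A.

**Fact 5 (Medians)** *There is $K=O(1)$ such that the following holds for any $\Sigma$ and $\eta\le\beta/4$, with probability $1-de^{-\Omega(n)}$. For each coordinate $a$, more than half of the points satisfy $|x_a-\mu_a|\le K\sqrt{\Sigma_{aa}}$. In particular, so does the coordinatewise median.*

**Lemma 6 (Clean Features)** *Let $s\ge1$ be an integer, and suppose $\|\mu-c\|_{2,s^2}$ and $\|\Sigma-S\|_{2,s^2}$ are $O(1)$. Let $H(x)$ stack the entries of $H_j(x;c,S)$ for $1\le j\le14$. Let $\nu$ be a distribution whose monomial moments up to degree $28$ are within $1/s$ of those of $\mathcal N(0,\Sigma)$. Then $\lambda_s\big(\mathbb E_{G\sim\nu}H(\mu+G)H(\mu+G)^\top\big)=O(1)$.*

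From now on $L$ is a large integer, and
$$k'=127kL^{30},\qquad s=L^{30}(k')^{14},\qquad b=L^{1/14},\qquad\chi_j(y)=\mathrm{clip}\big(y/(2b)\big)^j.$$
Here $\mathrm{clip}$ is the projection onto $[-1,1]$, and $\chi_0=1$. Let $\Phi$ consist of the sixteen functions
$$\phi_*(a,y)=\min\Big(1,\frac{y_+}{1+a_+}\Big),\qquad\phi_j(a,y)=\frac{\chi_j(y)}{1+a_+}\quad(0\le j\le14).$$
They are bounded by $1$ and $O(1)$-Lipschitz. Let $\mathcal P$ be the set of polynomials in $x-\mu$ of degree at most $28$ whose coefficients have $\ell_1$ norm at most $s^2$.

**Lemma 7 (Preprocessing)** *Let $\tau\in(0,1)$, $\eta\le L^{-2}$ and $n\ge\mathrm{poly}(kL\log(3d)/\tau)$. In polynomial time we can compute a subsample $\mathcal X$, a vector $c$ and a symmetric matrix $S$ such that, with probability at least $1-\tau$:*

1. *$\|\mu-c\|_{2,s^2}=O(1)$ and $\|\Sigma-S\|_{2,s^2}=O(1)$.*
2. *Every $x\in\mathcal X$ has $\|x-\mu\|_\infty\le\mathrm{poly}(L\log(3d)/\tau)$.*
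3. *There is an $\alpha$-mean-shift distribution $D^\circ$ with parameters $(\mu,\Sigma)$ such that, writing $\widehat{\mathbb E}$ for the average over $\mathcal X$,*
$$\big|\widehat{\mathbb E}\,\phi(p_1,p_2)-\mathbb E_{D^\circ}\phi(p_1,p_2)\big|=O(L^{-2})\qquad\text{for all }\phi\in\Phi,\ p_1,p_2\in\mathcal P.$$

In the low-dimensional statements, $C_0$ is a fixed constant and $T$ is large.

**Lemma 8 (Exhaustive Search)** *In dimension $m\le T^{C_0}$, given $2^{O(T^2)}$ independent samples from an $\alpha$-mean-shift distribution, we can estimate $\mu$ within $2/T$ with probability at least $1-e^{-T}$, in time $2^{O(T^2+m\log T)}$.*

## 3. Noise-Insensitive Reweighting

Let $\Psi(x)$ stack the entries of $L^{-j}H_j(x;c,S)$ for $1\le j\le14$. For $B\in\mathcal B_s$, put $F_B=\Psi^\top B\Psi$. We use the weight
$$w(x)=\frac1{1+F_B(x)},$$
where $B$ approximately maximizes the concave function $\widehat{\mathbb E}\log(1+F_B)$. Write $\widehat{\mathbb E}_wf=\widehat{\mathbb E}[wf]/\widehat{\mathbb E}w$.

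The next lemma says that this weight bounds the moments and approximately preserves the model. Its proof is in Appendix B.

**Lemma 9 (Properties of the Weighted Sample)** *Assume the setting and conclusions of Lemma 7. In time $\mathrm{poly}(n,d)$ we can find $B\in\mathcal B_s$ such that:*

1. *The tensors $M_j=\widehat{\mathbb E}_wH_j(x;c,S)$ satisfy $\|M_j\|_{2,s}\le3L^j$ for $1\le j\le14$.*
2. *There is a random vector $\widetilde Z$, independent of $G$, with $\Pr[\widetilde Z=\mu]\ge1/2$, such that for all $j\le14$ and $\|v\|_1\le s$,*
$$\big|\widehat{\mathbb E}_w\chi_j(\langle v,x-c\rangle)-\mathbb E\chi_j(\langle v,\widetilde Z+G-c\rangle)\big|=O(1/L).$$

## 4. Subspace Identification

We first select coordinates and then select directions supported on them. This order ensures that sparse vectors stay sparse after projection.

> **Algorithm 1: Sparse Subspace Identification**
>
> 1. For $1\le j\le14$, keep the $s$ largest entries of $M_j$ and flatten the result to $E_j\in\mathbb R^{d^{j-1}\times d}$.
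> 2. Set $Q=\sum_jE_j^\top E_j$ and $J=\{a:Q_{aa}>1/(kL^2)\}$.
> 3. Return $J$ and the span $V\subseteq\mathbb R^J$ of the eigenvectors of $Q_{JJ}$ with eigenvalue above $L^{-2}$.

**Lemma 10 (Subspace Identification)** *If Lemma 9(1) holds, then $|J|\le126kL^{30}$ and $\dim V\le126L^{30}$. For every $k$-sparse unit $v$, the vector $v'=v-\Pi_Vv$ is $k'$-sparse and satisfies $|\langle M_j,(v')^{\otimes j}\rangle|\le5/L$ for $1\le j\le14$.*

**Proof** We have $\operatorname{tr}Q=\sum_j\|E_j\|_F^2\le126L^{28}$. This gives both size bounds, and hence the sparsity of $v'$.

Write $v'=v_{J^c}+(v_J-\Pi_Vv)$. The quadratic form of $Q$ on the first summand is at most $\|v\|_1^2\max_{a\notin J}Q_{aa}\le L^{-2}$. On the second it is at most $L^{-2}$ by the choice of $V$. Thus $\|E_jv'\|\le2/L$, so the kept entries contribute at most $2/L$. By (1), the discarded entries contribute at most $3L^{14}s^{-1/2}(k')^7=3/L$. ∎

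## 5. Locating the Mean from Approximate Moments

The mean-shift distribution in Lemma 9(2) need not have any finite moments. It agrees with the weighted sample only on bounded tests. We extend Proposition 12 of Diakonikolas et al. (2026a) to this situation and to atoms of mass $1/2$. The proof is in Appendix C.

**Proposition 11 (Robust Certificate)** *Let $Y=Z+g$ be real-valued, with $g\sim\mathcal N(0,\sigma^2)$ independent of $Z$, $\sigma\le1$, and $\Pr[Z=\theta]\ge1/2$. Suppose a random variable $Y'$ and a number $|\rho_0|=O(1)$ satisfy, for $1\le j\le14$,*
$$|\mathbb E\,\mathrm{He}_j(Y';\rho_0)|=O(1/L),\qquad|\mathbb E\chi_j(Y)-\mathbb E\chi_j(Y')|=O(1/L).$$
*Then $|\theta|=O(L^{-1/84})$.*

## 6. Fast Estimation in Low Dimension

In this section there is no adversary and $\alpha\le\alpha_0$. Section 7 restores the adversary.

**Proposition 12 (Fast Low-Dimensional Estimator)** *In dimension at most $T^{C_0}$, we can estimate $\mu$ within $7/T$ with probability at least $0.9$, using $2^{O(T^2)}$ samples and time.*

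Call $(c,S)$ *$u$-accurate* if $\|\mu-c\|\le\sqrt u/10$ and $\|\Sigma-S\|_{\rm op}\le u/10$. For such a pair and complex $\zeta$ with $\operatorname{Re}\zeta>u/10$, define
$$\Delta=\Sigma-S,\qquad P_\zeta=(\zeta I+\Delta)^{-1},\qquad h_\zeta(y)=\mathbb E\exp\big(-\tfrac12(Z-y)^\top P_\zeta(Z-y)\big).$$
Put $A_j=\nabla^j\log h_u(c)$. These tensors describe the hidden shift $Z$ under a Gaussian weight of variance about $u$.

The next two lemmas, proved in Appendix D, assume that we are given a $u$-accurate pair in dimension $m$, where
$$T^{7/4}\le m\le T^{C_0},\qquad\sqrt m\,T^{-11/4}\le u\le T^{C_0+1}.$$

**Lemma 13 (Extrapolation)** *With $2^{O(T^2)}$ fresh samples and time, we can estimate every entry of $A_1,A_2,A_4$ within $e^{-T^{1/9}}$, with probability at least $1-e^{-T}$.*

**Lemma 14 (One Step)** *From such estimates we can compute a $(u/2)$-accurate pair $(c^+,S^+)$ and a subspace $V'$ of dimension $\lceil m/2\rceil$ with*
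$$\|\Pi_{V'}(\mu-c^+)\|\le\frac{2\|\Delta\|_{\rm op}}u\|\mu-c\|+O(\sqrt u\,m^{-1/4}).$$

**Proof of Proposition 12** Fact 5 gives $c_0$ with $\|\mu-c_0\|\le r=O(T^{C_0/2})$. We describe a pass that improves the bound $r$ to $r/2+3/T$.

The pass maintains a current subspace, initially the whole space, and projects the samples, $\mu$ and $c_0$ onto it. Projection preserves the model. While the current dimension $m$ exceeds $T^{7/4}$, set $u_1=\sqrt m\,T^{-11/4}$ and do the following.

1. The pair $(c_0,0)$ is $u$-accurate for all $u\ge100(r^2+1)$. Start at the least such $u$ of the form $2^iu_1$ with $i\ge0$. Apply Lemma 14 $i=O(\log T)$ times to get a $u_1$-accurate pair $(c,S)$.
2. Project $c$ onto the ball of radius $r$ about $c_0$. The ball contains $\mu$, so the pair stays $u_1$-accurate, and now $\|\mu-c\|\le2r$.
3. Apply Lemma 14 at the larger scale $u=T^{1/2}u_1$. Since $\|\Delta\|_{\rm op}\le u_1/10$, the error on $V'$ is at most $rT^{-1/2}+O(T^{-9/8})$. Record $\Pi_{V'}c^+$ and pass to the orthogonal complement of $V'$ in the current subspace.

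After $O(\log T)$ rounds, Lemma 8 handles the remaining subspace in time $2^{O(T^2)}$. The sum of the recorded vectors and this last estimate has error at most
$$O(\log T)\big(rT^{-1/2}+T^{-9/8}\big)+2/T\le r/2+3/T.$$
After $O(\log T)$ passes the error is at most $7/T$. There are $O(\log^3T)$ subroutine calls, each on fresh samples, so a union bound finishes the proof. ∎

## 7. Proof of Main Theorem

Set $L=\lceil C_1\epsilon^{-84}\rceil$ for a large constant $C_1$.

**Lemma 15 (Dimension Reduction)** *Under the conclusions of Lemma 7, the output of Algorithm 1 satisfies $\|(I-\Pi_V)(\mu-c)\|_{2,k}\le\epsilon$ and $\|(\mu-c)_J\|=O(1)$.*

**Proof** The second claim follows from Lemma 7(1). For the first, take a $k$-sparse unit $v$ and put $v'=v-\Pi_Vv$. Let $Y=\langle v',\widetilde Z+G-c\rangle$, and let $Y'=\langle v',x-c\rangle$ under the weighted sample. Put $\rho_0=(v')^\top Sv'$.

Since $v'$ is $k'$-sparse, $|\rho_0|\le1+\|S-\Sigma\|_{2,s^2}=O(1)$. Lemma 10, identity (3) and Lemma 9(2) give the other hypotheses of Proposition 11. Hence $|\langle v',\mu-c\rangle|=O(L^{-1/84})\le\epsilon$. ∎

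Let $m_0=126L^{30}$ and $T=C_2/\epsilon$ with $C_2$ large, so that $m_0\le T^{C_0}$ for $C_0=2520$. Apply Proposition 12 if $\alpha\le\alpha_0$, and Lemma 8 otherwise, after halving the data. This gives a deterministic estimator $\mathcal A$ for dimension at most $m_0$ and covariance at most $4I$. It uses $N=2^{O(1/\epsilon^2)}$ independent samples and has error at most $\epsilon$ with probability at least $0.9$. Any subroutine that fails or exceeds its time bound returns zero.

> **Algorithm 2: Mean Estimation for $\Sigma\preceq I$**
>
> 1. Compute $c,J,V$ by Lemma 7, Lemma 9 and Algorithm 1. If $V=\{0\}$, return $c$.
> 2. Let the rows of $U_0$ be an orthonormal basis of $V$. Round its entries toward zero to multiples of $\epsilon/\sqrt{m_0k'}$, obtaining $U$.
> 3. Split the input into $q=\lfloor n/N\rfloor$ consecutive batches of size $N$. Run $\mathcal A$ on the points $Ux$ of each batch.
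> 4. Choose an output $y$ that lies within $2\epsilon$ of more than half of the outputs.
> 5. Return $\widehat\mu=c+U_0^\top(y-Uc)$.

**Lemma 16 (Known Scale)** *If $n\ge N\,\mathrm{poly}(kL\log(3d)/\tau)$ and $\eta\le\min(L^{-2},1/(20N))$, then Algorithm 2 achieves $\|\widehat\mu-\mu\|_{2,k}=O(\epsilon)$ with probability at least $1-2\tau$.*

**Proof** The rounding gives $\|U-U_0\|_{\rm op}\le\epsilon$, so $\|U\|_{\rm op}\le2$. The matrix $U$ has at most $m_0$ rows and at most $k'$ nonzero columns, and its entries lie on a fixed grid. Thus it belongs to a fixed family $\mathcal U$ of matrices of norm at most $2$, with $\log|\mathcal U|\le\mathrm{poly}(kL)\log3d$.

Consider the batches before the adversary acts. For each fixed member of $\mathcal U$, Hoeffding's inequality shows that $\mathcal A$ succeeds on at least $0.8q$ batches, except with probability $e^{-q/50}$. By a union bound, this holds for all members with probability at least $1-\tau$.

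The adversary touches at most $\eta n\le q/10$ batches. So at least $0.7q$ outputs are within $\epsilon$ of $U\mu$. Hence $y$ exists and $\|y-U\mu\|\le3\epsilon$. Finally,
$$\widehat\mu-\mu=-(I-\Pi_V)(\mu-c)+U_0^\top(y-U\mu)+U_0^\top(U-U_0)(\mu-c)_J .$$
By Lemma 15, each term has $(2,k)$-norm $O(\epsilon)$. ∎

**Proof of Theorem 2** We remove the assumption $\Sigma\preceq I$ by the method of Lepski (1990). Put $\sigma^2=\|\Sigma\|_{\rm op}$ and $\sigma_0^2=\max_a\Sigma_{aa}$, so that $\sigma_0\le\sigma\le\sqrt d\,\sigma_0$.

For each coordinate, find a shortest interval containing at least half of the data. Let $\ell$ be the largest of their lengths. Fact 5 gives $\ell\le2K\sigma_0$. In a coordinate with $\Sigma_{aa}=\sigma_0^2$, every interval of length $\sigma_0$ has probability at most $1/\sqrt{2\pi}<0.4$. Since $\eta$ is small, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\ell\ge\sigma_0$. Both bounds hold with probability at least $0.9$.

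For each power of two $t\in[\ell/(2K),2\sqrt d\,\ell]$, run Algorithm 2 on the data divided by $t$. Multiply its output by $t$ to get $\widehat\mu_t$. The candidates $t$ lie in a deterministic set of size $O(\log3d)$, and they include some $t^*\in[\sigma,2\sigma)$.

Take $\tau$ to be a small multiple of $1/\log3d$. By Lemma 16, with overall probability at least $2/3$, every candidate $t\ge\sigma$ satisfies $\|\widehat\mu_t-\mu\|_{2,k}\le C_3\epsilon t$.

Output $\widehat\mu_t$ for the least candidate $t$ such that
$$\|\widehat\mu_t-\widehat\mu_{t'}\|_{2,k}\le2C_3\epsilon t'\qquad\text{for all candidates }t'\ge t.$$
The value $t^*$ qualifies, so the error is at most $3C_3\epsilon t^*\le6C_3\epsilon\sigma$. Rescaling $\epsilon$ gives the stated accuracy, sample size and tolerance.

All steps other than $\mathcal A$ take time $\mathrm{poly}(n,d)$. Each call to $\mathcal A$ takes time $2^{O(1/\epsilon^2)}\le\mathrm{poly}(n)$ if $\alpha\le\alpha_0$, and $2^{\mathrm{poly}(1/\epsilon)}$ otherwise. ∎

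## Appendix A. Omitted Facts and Proofs for Section 2

**Fact 17 (Gaussian Inequalities)** *Let $G\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$. For smooth $f$, $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$. There is an absolute $p_0>0$ such that every nonnegative polynomial $p$ of degree at most $28$ satisfies $\Pr[p(G)\ge\mathbb Ep(G)/2]\ge p_0$.*

The first claim is the Poincaré inequality. The second combines hypercontractivity with the Paley–Zygmund inequality.

**Fact 18 (Maurer, 2016)** *Let $\phi:\mathbb R^2\to\mathbb R$ be $\ell$-Lipschitz, let $x_i$ be fixed points, and let $\varepsilon_i$ be independent uniform signs. For any function class $\mathcal P$,*
$$\mathbb E\sup_{p_1,p_2\in\mathcal P}\sum_i\varepsilon_i\phi(p_1(x_i),p_2(x_i))\le2\sqrt2\,\ell\ \mathbb E\sup_{p\in\mathcal P}\sum_i\varepsilon_ip(x_i).$$

**Proof of Fact 5** Choose $K$ with $(1-\alpha)\Pr[|\mathcal N(0,1)|\le K]\ge1/2+\beta/2$. Apply Hoeffding's inequality with deviation $\beta/8$ in each coordinate. ∎

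**Proof of Lemma 6** Put $\delta=\mu-c$ and $\Delta=\Sigma-S$. The generating function gives
$$H_j(\mu+G;c,S)=\sum_{a+p+2q=j}\frac{j!}{a!\,p!\,q!\,2^q}\,\mathrm{Sym}\big(H_a(G;0,\Sigma)\otimes\delta^{\otimes p}\otimes\Delta^{\otimes q}\big).\tag{4}$$
So each entry of $HH^\top$ is a polynomial in entries of $G,\Sigma,\delta,\Delta$, with $O(1)$ terms and bounded coefficients. The entries of $\Sigma,\delta,\Delta$ are $O(1)$.

Replace $\nu$ by $\mathcal N(0,\Sigma)$. Then replace $\delta,\Delta$ by the parts $\delta',\Delta'$ given by (1) at sparsity $s^2$. Each entry of $\mathbb EHH^\top$ changes by $O(1/s)$. By (2), it remains to bound the operator norm when $\|\delta\|$ and $\|\Delta\|_F$ are $O(1)$.

Pair (4) with a symmetric tensor of unit Frobenius norm. Each term becomes $\langle A,H_a(G;0,\Sigma)\rangle$, with $A$ symmetric and $\|A\|_F=O(1)$. Its second moment is $a!\langle A,\Sigma^{\otimes a}A\rangle=O(1)$. There are $O(1)$ terms and degrees, so Cauchy–Schwarz finishes the proof. ∎

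**Proof of Lemma 7** Put $\xi=L^{-2}$. Each of the five random events below can be given failure probability at most $\tau/5$.

*Truncation.* The coordinatewise median $\bar c$ satisfies $\|\bar c-\mu\|_\infty\le K$. Draw $R$ uniformly from $[R_0,2R_0]$, where $R_0$ is a large multiple of $\sqrt{\log3d}/(\xi\tau)$. Let $\mathcal X$ consist of the points with $\|x-\bar c\|_\infty\le R$. This gives item 2.

Let $I^\circ=\{i:\|Z_i-\mu\|_\infty\le R\}$. Let $D^\circ$ be the law of $Z+G$ conditioned on $\|Z-\mu\|_\infty\le R$, which is again an $\alpha$-mean-shift distribution. For an unreplaced point, being kept and belonging to $I^\circ$ can disagree only if
$$\big|\|Z_i-\mu\|_\infty-R\big|\le\|G_i\|_\infty+K.$$
This event has probability $O(\sqrt{\log3d}/R_0)$. By Markov's inequality it occurs for at most $\xi n$ indices. By Hoeffding's inequality, at least $(1-\alpha-\xi)n$ indices have $Z_i=\mu$.

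Thus $|I^\circ|\ge n/2$, and $\mathcal X$ differs from $\{X_i:i\in I^\circ\}$ in $O(\xi n)$ points. Also, $\mathcal X$ contains a set $I$ of at least $(1-\alpha-3\xi)n\ge(1+\beta)n/2$ unreplaced points $\mu+G_i$.

*Uniform convergence.* Given $R$ and $I^\circ$, the points indexed by $I^\circ$ are independent draws from $D^\circ$. Let $\mathbf m(x)$ list the at most $(d+1)^{28}$ monomials in $x-\mu$ of degree at most $28$. The maximal inequality for Rademacher sums gives
$$\mathbb E\Big\|\frac1{|I^\circ|}\sum_{i\in I^\circ}\varepsilon_i\mathbf m(X_i)\Big\|_\infty=O\Big(\sqrt{\frac{\log(3d)\,\mathbb E_{D^\circ}\|\mathbf m\|_\infty^2}n}\Big)=O\Big(R_0^{28}\sqrt{\frac{\log3d}n}\Big).$$
By symmetrization and Fact 18, the expected uniform deviation over $\Phi$ and $\mathcal P$ is at most $O(s^2)$ times this. Markov's inequality and the comparison with $\mathcal X$ prove item 3. The same maximal inequality shows that the empirical moments of $G_1,\dots,G_n$ up to degree $28$ are within $s^{-4}$ of their expectations.

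*Coarse estimates.* We use a pairwise form of the filter of Diakonikolas et al. (2016); see Zhu et al. (2022) for filters with breakdown point $1/2$. Suppose vectors $y_i$, indexed by $\mathcal X$, satisfy
$$\lambda_r\Big(\frac1{|\mathcal X|}\sum_{i\in I}(y_i-\theta)(y_i-\theta)^\top\Big)\le K_1=O(1).$$
We show how to estimate $\theta$ within $O(1)$ in the $(2,r)$-norm.

Start with weights $\omega_i=1/|\mathcal X|$, and let $M=\sum_{i,j}\omega_i\omega_j(y_i-y_j)(y_i-y_j)^\top$. While the semidefinite program returns $B\in\mathcal B_r$ with $\langle B,M\rangle\ge8K_1/\beta$, set
$$t_i=\sum_j\omega_j(y_i-y_j)^\top B(y_i-y_j),\qquad\omega_i\leftarrow\omega_i(1-t_i/t_{\max}).$$
Here $t_{\max}$ is the maximum over indices of positive weight. Each step zeroes a weight, so there are at most $n$ steps.

A step removes total weight $\langle B,M\rangle/t_{\max}$. Pairs with one index in $I$ and one outside contribute equally to the losses of $I$ and $I^c$. Pairs inside $I$ contribute at most $4K_1/t_{\max}$. So the loss of $I$ exceeds that of $I^c$ by at most $\beta/2$ times the weight removed. Initially $\omega(I)-\omega(I^c)\ge\beta$, and therefore $\omega(I)\ge\beta/2$ throughout.

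At termination, $\lambda_r(M)=O(1)$. Let $\widehat\theta$ be the weighted mean of all the $y_i$, and $\theta_I$ the weighted mean over $I$. For $r$-sparse unit $a$, Jensen's inequality gives
$$(\beta/2)^2\langle a,\widehat\theta-\theta_I\rangle^2\le a^\top Ma,\qquad(\beta/2)\langle a,\theta_I-\theta\rangle^2\le K_1.$$
Hence $\|\widehat\theta-\theta\|_{2,r}=O(1)$.

Apply this first with $y_i=x_i$, $\theta=\mu$ and $r=s^4$, obtaining $c$. Apply it again with $y_i=(x_i-c)^{\otimes2}$, $\theta=\Sigma$ and $r=s^2$, obtaining $S$. In these two cases $y_i-\theta$ equals $H_1(x_i;\mu,\Sigma)$ and $H_2(x_i;c,\Sigma)$, respectively. The hypothesis follows from Lemma 6 with parameter $r$, applied to the empirical law of all the $G_i$, and from the monotonicity of $\lambda_r$. This proves item 1. ∎

**Proof of Lemma 8** We use a Fourier test in the style of Kotekal and Gao (2025) and Diakonikolas et al. (2026b). Half of the samples locate $\mu$ in a cube of side $O(1)$, by Fact 5. Take a grid of $T^{O(m)}$ points in this cube, fine enough that some grid point $\theta^*$ is within $\beta/(\pi T)$ of $\mu$.

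For grid points with $\|\theta-\theta'\|\ge1/T$, put $\omega=\pi(\theta-\theta')/\|\theta-\theta'\|^2$. Say that $\theta$ beats $\theta'$ if $\cos\langle\omega,x-\theta\rangle$ has positive average on the remaining samples. Exchanging $\theta$ and $\theta'$ negates this function, so they cannot beat each other. Since $\|\omega\|\le\pi T$,
$$\mathbb E\cos\langle\omega,X-\theta^*\rangle=e^{-\omega^\top\Sigma\omega/2}\,\mathbb E\cos\langle\omega,Z-\theta^*\rangle\ge e^{-\pi^2T^2/2}\big((1-\alpha)(1-\beta)-\alpha\big)\ge\beta e^{-\pi^2T^2/2}.$$
By Hoeffding's inequality and a union bound, $\theta^*$ wins all its comparisons. Output any grid point that does so. It lies within $1/T$ of $\theta^*$. ∎

## Appendix B. Omitted Proofs for Section 3

**Proof of Lemma 9**

*Finding the weight.* By Lemma 7(1) and (2), there is $1\le F_{\max}\le\mathrm{poly}(n)$ that bounds $F_B$ on $\mathcal X$ for all $B\in\mathcal B_s$. Start from $B=0$ and take Frank–Wolfe steps as follows.

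Suppose the semidefinite program finds $B'\in\mathcal B_s$ with $\widehat{\mathbb E}[F_{B'}/(1+F_B)]\ge2$. Along the segment from $B$ to $B'$, the objective $\widehat{\mathbb E}\log(1+F_B)$ has initial derivative at least $1$ and second derivative at least $-F_{\max}^2$. A step of size $F_{\max}^{-2}$ gains at least $F_{\max}^{-2}/2$. The objective is at most $\log(1+F_{\max})$, so after polynomially many steps we stop with
$$\lambda_s\big(\widehat{\mathbb E}[w\Psi\Psi^\top]\big)\le3.\tag{5}$$

*Bounding its gradient.* Write $F=F_B$ and
$$\Gamma(x)=\sum_{a=1}^d(\partial_a\Psi(x))^\top B\,\partial_a\Psi(x).$$
Let $B_j$ be the diagonal block of $B$ for degree $j$. Then $B\preceq14\,\mathrm{diag}(B_1,\dots,B_{14})$.

Let $\iota_{r,a}$ be the linear map that inserts the basis vector $e_a$ in the $r$th slot of a tensor. Definition 4 gives $\partial_aH_j=\sum_{r=1}^j\iota_{r,a}H_{j-1}$. By Cauchy–Schwarz,
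$$\Gamma\le\frac{14}{L^2}\sum_{j=1}^{14}j\sum_{r=1}^jL^{-2(j-1)}H_{j-1}^\top B_{j,r}H_{j-1},\qquad B_{j,r}=\sum_a\iota_{r,a}^\top B_j\iota_{r,a}.$$
The matrix $B_{j,r}$ is a sum of disjoint principal submatrices of $B_j$. It is therefore positive semidefinite, with trace at most $1$ and $\ell_1$ norm at most $s$.

For $j\ge2$, inequality (5) now bounds $\widehat{\mathbb E}[wL^{-2(j-1)}H_{j-1}^\top B_{j,r}H_{j-1}]$ by $3$. For $j=1$ this quantity is at most $1$. Thus $\widehat{\mathbb E}[w\Gamma]=O(L^{-2})$.

Each entry of $\Psi$ involves at most $14$ coordinates and has coefficient norm $O(1)$ as a polynomial in $x-\mu$. Hence $F$ and $\Gamma$ have coefficient norm $O(s)$ and belong to $\mathcal P$. Lemma 7(3), applied to $\phi_*$, yields
$$\mathbb E_{D^\circ}\min(1,w\Gamma)=O(L^{-2}).\tag{6}$$

*The weight nearly depends only on the shift.* Let $f=\sqrt{1+F}$. Then $w=f^{-2}$, and Cauchy–Schwarz gives $\|\nabla f\|^2\le\Gamma$. For fixed $z$, define
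$$\bar f(z)=\mathbb Ef(z+G),\qquad\gamma(z)=\mathbb E\Gamma(z+G),\qquad\bar w=\bar f^{-2},\qquad r=\min(1,\gamma/\bar f^2).$$
Since $f,\bar f\ge1$, we have $|f^{-2}-\bar f^{-2}|\le\min(1,2|f-\bar f|/\bar f)$. The Poincaré inequality gives
$$\mathbb E_G|w(z+G)-\bar w(z)|\le2\sqrt{r(z)}.$$

By Fact 17 and Markov's inequality, with probability at least $p_0/2$ both $\Gamma(z+G)\ge\gamma(z)/2$ and $f(z+G)\le2\bar f(z)/p_0$. Therefore
$$\mathbb E_G\min\big(1,(w\Gamma)(z+G)\big)=\Omega(r(z)).$$
Let $Z$ denote the shift variable of $D^\circ$. Then (6) gives $\mathbb Er(Z)=O(L^{-2})$, and Jensen's inequality gives
$$\mathbb E|w(Z+G)-\bar w(Z)|=O(1/L).\tag{7}$$

*The clean component survives.* We have $\Psi=L^{-1}\Lambda H$ for a diagonal matrix $0\preceq\Lambda\preceq I$, and $\Lambda B\Lambda\in\mathcal B_s$. So Lemma 6 gives $\mathbb EF(\mu+G)=O(L^{-2})$. By Jensen's inequality, $\bar w(\mu)\ge1-O(L^{-2})$.

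Let $\widetilde Z$ have density proportional to $\bar w$ with respect to the law of $Z$. Since $\bar w\le1$, both $\mathbb E\bar w(Z)$ and $\Pr[\widetilde Z=\mu]$ are at least $(1-\alpha)\bar w(\mu)\ge1/2$.

For $\|v\|_1\le s$, the polynomial $p(x)=\langle v,x-c\rangle$ lies in $\mathcal P$. Lemma 7(3) and (7) give
$$\widehat{\mathbb E}[w\chi_j(p)]=\mathbb E[\bar w(Z)\chi_j(p(Z+G))]+O(1/L)\qquad(0\le j\le14).$$
The case $j=0$ shows that $\widehat{\mathbb E}w\ge1/3$. Dividing by it proves item 2.

Finally, for $s$-sparse unit $a$, Jensen's inequality and (5) give $\langle a,\widehat{\mathbb E}_w\Psi\rangle^2\le9$. This proves item 1. ∎

## Appendix C. Omitted Proofs for Section 5

**Proof of Proposition 11** Expanding $y^{14}$ in the polynomials $\mathrm{He}_j(y;\rho_0)$ shows that $\mathbb E(Y')^{14}=O(1)$. Since $b^{14}=L$, we get $\mathbb E\chi_{14}(Y')=O(1/L)$, and so $\mathbb E\chi_{14}(Y)=O(1/L)$. By the symmetry of $g$,
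$$\Pr[|Z|>b]\le2\Pr[|Y|>b]=O(1/L).$$
In particular $|\theta|\le b$. Conditioning $Z$ on $|Z|\le b$ preserves all the hypotheses, so assume $|Z|\le b$.

For $j\le12$, we have $|y^j-(2b)^j\chi_j(y)|\le|y|^j\mathbf 1\{|y|>2b\}$. Under $Y'$, the right side has expectation $O(b^{-2})$ by the fourteenth-moment bound. The same holds under $Y$, because $|Y|>2b$ implies $|g|>b$ and $|Y|\le2|g|$. Therefore
$$|\mathbb EY^j-\mathbb E(Y')^j|=O(b^{12}/L+b^{-2})=O(b^{-2}).$$
With $\rho=\rho_0-\sigma^2$, identity (3) gives
$$|\mathbb E\,\mathrm{He}_j(Z;\rho)|=O(b^{-2})\qquad(1\le j\le12).\tag{8}$$
The case $j=2$ yields $\theta^2/2\le\rho+O(b^{-2})$. It remains to bound $\rho$ when it is positive.

Let $\psi_j=\mathrm{He}_j(\cdot;1)/\sqrt{j!}$ be the orthonormal Hermite polynomials, and put $\mathcal K(t)=\sum_{j=0}^6\psi_j(t)^2$. With $y=t^2$, direct expansion gives
$$\mathcal K(t)=\frac{35}{16}+\frac{y^2}{720}\Big[(y^2-12y+30)^2+21y^2-120y+675\Big].$$
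The quadratic $21y^2-120y+675$ has negative discriminant, so $\mathcal K\ge35/16$.

Set $t=\theta/\sqrt\rho$ and $q=\mathcal K(t)^{-1/2}\sum_{j\le6}\psi_j(t)\psi_j$. Then $q(t)^2=\mathcal K(t)$. Also, $q$ is a Gaussian unit vector in a fixed seven-dimensional space, so $q^2=1+\sum_{j=1}^{12}a_j\psi_j$ with $a_j=O(1)$. Using (8) and $\rho=O(1)$,
$$\frac{35}{32}\le\Pr[Z=\theta]\,q(t)^2\le\mathbb E\,q(Z/\sqrt\rho)^2\le1+O(b^{-2}\rho^{-6}).$$
Hence $\rho=O(b^{-1/3})$, and $|\theta|=O(b^{-1/6})=O(L^{-1/84})$. ∎

## Appendix D. Omitted Proofs for Section 6

Translate so that $c=0$. Transposes below do not conjugate.

**Proof of Lemma 13** Set $u_0=100(1+u+\sqrt m/T)$. Our assumptions give
$$u_0/u=O(T^{15/8}),\qquad m/u_0^2\le T^2,\qquad\|S\|_{\rm op}\le u_0/100.$$

*Boundedness on a large disc.* Let $|\zeta-u_0|\le u_0-u/2$. The eigenvalues of $\zeta I+\Delta$ have real part at least $0.4u$ and modulus at most $2u_0$. Hence
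$$\|P_\zeta\|_{\rm op}\le\frac{2.5}u,\qquad\operatorname{Re}P_\zeta\succeq\frac u{10u_0^2}I.$$
The integrand of $h_\zeta(0)$ has modulus at most $1$. At $Z=\mu$, its exponent has modulus at most $1/80$. For $\alpha\le1/5$, this gives
$$|h_\zeta(0)|\ge(1-\alpha)e^{-1/80}-\alpha\ge1/2.\tag{9}$$

At $y=0$, the derivatives of the integrand of order $j\le4$ are bounded by
$$T^{O(1)}(1+\|Z\|)^4\exp\big(-u\|Z\|^2/(20u_0^2)\big)\le T^{O(1)}.$$
So each entry $f(\zeta)$ of $\nabla^jh_\zeta(0)/h_\zeta(0)$ is analytic and bounded by $T^{O(1)}$ on this disc. The entries of $A_1,A_2,A_4$ are fixed polynomials in the values $f(u)$. It suffices to estimate these values within $\exp(-\Omega(T^{1/8}))$.

*Estimation on a smaller disc.* Let $|\zeta-u_0|\le u_0/2$. Put $W=(\zeta I-S)^{-1}$ and $W_r=\operatorname{Re}W$. Then $\|W\|_{\rm op}\le3/u_0$ and $W_r\succeq I/(5u_0)$. Integrating out $G$ gives
$$g_\zeta(y):=\mathbb E\exp\big(-\tfrac12(X-y)^\top W(X-y)\big)=\exp\big(-\tfrac12\operatorname{tr}\log(I+\Sigma W)\big)\,h_\zeta(y).$$
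For real $\zeta$ this is the usual Gaussian integral, since $W^{-1}+\Sigma=\zeta I+\Delta$. It extends to the disc by analyticity, with the logarithm defined by its power series.

Thus $f(\zeta)$ is also an entry of $\nabla^jg_\zeta(0)/g_\zeta(0)$, which is a ratio of expectations of known functions of $X$. By (9),
$$|g_\zeta(0)|\ge\tfrac12\exp\big(-\tfrac12\operatorname{tr}(\Sigma W_r)-O(m/u_0^2)\big).$$
Each of these functions of $X$ has second absolute moment at most
$$\begin{aligned}T^{O(1)}\,\mathbb E\big[(1+\|X\|)^8e^{-X^\top W_rX}\big]&\le T^{O(1)}\,\mathbb E\,e^{-(1-1/m)X^\top W_rX}\\&\le T^{O(1)}\det\big(I+2(1-1/m)\Sigma W_r\big)^{-1/2}\\&\le T^{O(1)}\exp\big(-\operatorname{tr}(\Sigma W_r)+O(1+m/u_0^2)\big).\end{aligned}$$
This is at most $2^{O(T^2)}|g_\zeta(0)|^2$. Put $t=\lceil T^2\rceil$. By Chebyshev's inequality and a union bound, $2^{O(T^2)}$ samples estimate every $f$ within $8^{-t}$ at any $10t$ prescribed points of the smaller disc, with probability at least $1-e^{-T}$.

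*Extrapolation.* Write $f(u_0+u_0z/2)=\sum_la_lz^l$. Cauchy's estimate on the large disc gives $|a_l|\le T^{O(1)}\varrho^{-l}$, where $\varrho=2-u/u_0\ge3/2$.

The discrete Fourier transform at the $10t$-th roots of unity computes $\sum_{i\ge0}a_{l+10ti}$. Applied to our estimates, it gives every $a_l$ with $l<t$ within $2\cdot8^{-t}$.

The target $\zeta=u$ corresponds to $z_*=-(2-2u/u_0)$, and $|z_*|/\varrho\le1-u/(2u_0)$. Evaluating the estimated Taylor polynomial at $z_*$ has error at most
$$2\cdot4^{-t}+T^{O(1)}\sum_{l\ge t}\Big(1-\frac u{2u_0}\Big)^l=\exp(-\Omega(T^{1/8})).\qquad∎$$

**Proof of Lemma 14** Take real parts of the estimates and symmetrize them. Their errors are smaller than any fixed power of $1/T$, so the slack below absorbs them.

Write $P=P_u$. Let $\mathbb E_u$ denote expectation after reweighting $Z$ by $\exp(-Z^\top PZ/2)$, and put $Y=uP(Z-\mu)$. We have
$$P\succeq I/(2u),\qquad\|I-uP\|_{\rm op}\le2\|\Delta\|_{\rm op}/u\le1/5.$$
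By (9), $\Pr_u[Y\ne0]\le2\alpha$. For $1\le j\le4$ and an absolute constant $C_4$,
$$\mathbb E_u\|Y\|^j\le2\alpha\sup_z(2\|z-\mu\|)^je^{-\|z\|^2/(4u)}\le C_4\alpha u^{j/2}.\tag{10}$$

Up to an additive constant, $\log h_u(y)=-y^\top Py/2+\log\mathbb E_ue^{y^\top PZ}$. Differentiating gives
$$uA_1=uP\mu+\mathbb E_uY,\qquad uI+u^2A_2=uP\Delta+\mathrm{Cov}_u(Y),\qquad u^4A_4=\kappa_4(Y),$$
where $\kappa_4$ is the fourth cumulant tensor under $\mathbb E_u$.

*The new pair.* Set $c^+=uA_1$ and $S^+=S+uI+u^2A_2$. Then
$$\mu-c^+=(I-uP)\mu-\mathbb E_uY,\qquad\Sigma-S^+=(I-uP)\Delta-\mathrm{Cov}_u(Y).\tag{11}$$
Their norms are at most $(0.02+C_4\alpha)\sqrt u$ and $(0.02+C_4\alpha)u$. With $\alpha_0=\min(1/52,\,1/(100C_4))$, the new pair is $(u/2)$-accurate with room to spare.

*The subspace.* We use the nuclear norm argument of Diakonikolas et al. (2026a). The moment-cumulant formula writes $\kappa_4(Y)$ as a fixed linear combination of expectations of rank-one tensors built from independent copies of $Y$. By (10), its $m^3\times m$ flattening has nuclear norm $O(u^2)$.

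Let $V'$ be spanned by the $\lceil m/2\rceil$ right singular vectors of the estimated flattening with the smallest singular values. For unit $v\in V'$, we get $\kappa_4(\langle v,Y\rangle)=O(u^2/m)$.

Write $m_j=\mathbb E_u\langle v,Y\rangle^j$. Hölder's inequality gives $|m_j|\le(2\alpha)^{1-j/4}m_4^{j/4}$. Therefore
$$\kappa_4(\langle v,Y\rangle)=m_4-4m_3m_1-3m_2^2+12m_2m_1^2-6m_1^4\ge(1-26\alpha)m_4\ge m_4/2.$$
It follows that $|m_1|\le m_4^{1/4}=O(\sqrt u\,m^{-1/4})$. Substituting in (11) completes the proof. ∎

## Appendix E. Proof of Proposition 3

Fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$. Put
$$T=\frac\alpha{3\epsilon\|\psi'\|_1},\qquad\psi_T(x)=T\psi(Tx),\qquad\nu(x)=\psi_T(x-3\epsilon)-\psi_T(x).$$
Then $\int\nu=0$ and $\|\nu\|_1\le\alpha$. So, for a common $r\ge0$,
$$Q_0=(1-\alpha)(\delta_0+\nu_+)+r\delta_0,\qquad Q_1=(1-\alpha)(\delta_{3\epsilon}+\nu_-)+r\delta_0$$
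are probability measures.

Let $\varphi$ be the standard Gaussian density. The laws $Q_0*\varphi$ and $Q_1*\varphi$ are $\alpha$-mean-shift distributions with clean means $0$ and $3\epsilon$. Their difference is $(1-\alpha)(\delta_{3\epsilon}-\delta_0)*f$, where $f=\varphi-\psi_T*\varphi$.

The transform $\widehat f(t)=(1-\widehat\psi(t/T))e^{-t^2/2}$ vanishes on $[-T,T]$. By Cauchy–Schwarz and Plancherel,
$$\|f\|_1=O\big(\|\widehat f\|_2+\|\widehat f\,'\|_2\big)=O(e^{-T^2/4}).$$
So the two laws have total variation distance $\delta\le2^{-\Omega(1/\epsilon^2)}$.

Couple their samples optimally. If $n\delta\le0.1$, the samples coincide with probability at least $0.9$. If $\eta\ge10\delta$, Markov's inequality shows that the adversary can turn one sample into the other with probability at least $0.9$. In either case, the success probabilities of any estimator on the two instances sum to at most $1.1<4/3$. ∎
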